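# The residual-based Cramér–von Mises test for an autoregression function: limit law, phase transition and minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract** A parametric autoregression function can be tested by comparing the empirical distribution functions of parametric and nonparametric residuals. If the model has an intercept, the two have the same Bahadur representation, and first-order theory yields neither critical values nor local power. We find the limit law of the Cramér–von Mises statistic in this case, under the hypothesis and under local alternatives. The innovations have a smooth positive density with all moments. The nonparametric fit is an undersmoothed piecewise polynomial on a compact interval, with $K=n^{\gamma+o(1)}$ parameters, $0<\gamma<1/2$. For $K\ll n^{1/3}$ the centered statistic is equivalent to the centered $L_1$ distance between the two fits. For $K\gg n^{1/3}$ the local power is governed by an explicit functional of the innovation density, and the test is asymptotically biased if this functional is negative. As a test of linearity, with $K$ chosen according to $s$, it attains the minimax rate $n^{-2s/(4s+1)}$ against $s$-Hölder alternatives separated in $L_1$. This holds for $s\ge 8/5$, and for $s>3/4$ if the functional is positive.

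**Keywords** Residual-based empirical distribution function · Bahadur representation · Goodness-of-fit test · Minimax testing

**Mathematics Subject Classification** 62M10 · 62G10 · 62G30

## 1 Introduction

One of the main reasons for estimating an error distribution is to test hypotheses about the regression function. If a parametric model is wrong, its residuals are more dispersed than those of a nonparametric fit, and the two empirical distribution functions should differ. Tests of this kind for regression models are developed in [4,19,21,23]. They rest on expansions of residual-based empirical distribution functions up to terms of order $o_p(n^{-1/2})$, as in [1].

For nonparametric autoregression such an expansion is due to Müller, Schick and Wefelmeyer [18]. Their estimator equals the empirical distribution function of the innovations, plus the innovation density times the mean of the innovations, plus $o_p(n^{-1/2})$. In their Sect. 2 they propose to compare it with its parametric counterpart. But least squares residuals from a smooth parametric model with an intercept have the same expansion; see [5,15]. The proposed statistics then tend to zero under the hypothesis. This happens already for linear autoregression. The test is determined by the remainder terms of the two expansions, and to our knowledge neither its null distribution nor its local power has been found. We obtain both for the Cramér–von Mises statistic with a piecewise polynomial fit.

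We observe $X_0,\dots,X_n$ from the stationary process
$$X_t=r(X_{t-1})+\varepsilon_t,\qquad t\in\mathbb Z .$$
The innovation $\varepsilon_t$ is independent of the past and has distribution function $F$, density $f$ and variance $\sigma^2$. The stationary density is $g$. Fix a compact interval $I$, let $\mathcal T=\{1\le t\le n:X_{t-1}\in I\}$, and let $N$ be the size of $\mathcal T$.

Divide $I$ into cells of equal length and fix a degree $k\ge0$. Let $K$ be the dimension of the space of functions that are polynomials of degree at most $k$ on each cell. Let $\hat r$ be the least squares fit from this space to the pairs $(X_{t-1},X_t)$, $t\in\mathcal T$, and let $r_{\hat\vartheta}$ be a parametric fit. Write $\hat{\mathbb F}$ and $\hat{\mathbb F}_0$ for the empirical distribution functions of the residuals $X_t-\hat r(X_{t-1})$ and $X_t-r_{\hat\vartheta}(X_{t-1})$, $t\in\mathcal T$. We study
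$$T=N^2\int(\hat{\mathbb F}-\hat{\mathbb F}_0)^2\,d\hat{\mathbb F},$$
which is $N$ times the Cramér–von Mises statistic.

To cover local alternatives, $r$ and the parametric family may depend on $n$. The constants in the following conditions do not. We write $\|\cdot\|_I$ for the supremum norm on $I$.

**(F)** The density $f$ is positive, has mean zero and moments of all orders, and has three continuous derivatives with $|f^{(j)}(y)|\le C(1+|y|)^Cf(y)$, $j=1,2,3$.

**(R)** The function $r$ is measurable, and $|r(x)|\le c|x|+C$ with $c<1$ and $C>0$.

**(K)** We have $K=n^{\gamma+o(1)}$ with $0<\gamma<1/2$.

**(P)** The parameter is Euclidean, and $\|r_\vartheta-r_{\vartheta'}\|_I\le C|\vartheta-\vartheta'|$. There are nonrandom $\vartheta_n$ with $\hat\vartheta-\vartheta_n=O_p(n^{-1/2})$. The parametric residuals sum to zero over $\mathcal T$.

The last requirement holds for least squares over $\mathcal T$ in a model with an intercept.

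Let $\bar r$ be the $L_2(g)$ projection of $r$ onto the piecewise polynomials on $I$. On $I$ put $u=r-\bar r$ and $\delta=r-r_{\vartheta_n}$. Set $\|\delta\|_g^2=\int_I\delta^2g$ and $\tau=K^{1/4}n^{-1/2}$.

**(L)** We have $\|\delta\|_I=O(\tau)$ and $\|u\|_I=o(\tau)$.

Under the hypothesis $\delta=0$, and (L) asks for undersmoothing. For $k\ge1$ it then holds if $r$ is linear, and also if $r''$ is bounded and $\gamma>2/9$. The bandwidth in [18] corresponds to $\gamma=1/4$.

The limit law involves the function $b(y)=yf(y)+\sigma^2f'(y)/2$ and the constants
$$A=\int f^2,\qquad B=\int b^2f,\qquad \chi=\frac13\int f^3-\frac{\sigma^2}2\int f'^2f,$$
$$B_1=\int b^2f^3-\Big(\int bf^2\Big)^2-\sigma^{-2}\Big(\int yb(y)f^2(y)\,dy\Big)^2 .$$
We have $B>0$, since $b=0$ would make $f$ normal with variance $\sigma^2/2$.

Let $\varphi$ be the vector of an $L_2(g)$-orthonormal basis of the piecewise polynomials, each element supported by one cell. Its Euclidean norm $|\varphi|$ is of exact order $K^{1/2}$ on $I$. With $Z$ standard normal in $\mathbb R^K$, put $\zeta=\sigma n^{-1/2}\varphi^\top Z$ and
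$$L=n\int_I|\zeta|g,\qquad \Lambda=n^2\int_I\int_I q(|\zeta(x)|,|\zeta(x')|)g(x)g(x')\,dx\,dx' .$$
Here $q$ is symmetric, and $q(x,y)=x^2y-x^3/3$ for $0\le x\le y$. Define
$$\mu_n=A\,EL+BK^2,\qquad \lambda_n=\frac{An^{3/2}}{\sigma\sqrt{2\pi}}\int_I\frac{\delta^2g}{|\varphi|}+\chi Kn\|\delta\|_g^2,$$
$$v_n^2=A^2\operatorname{Var}L+4ABK\,EL+2E\Lambda\int f^4+(8B^2+4\sigma^2B_1)K^3 .$$
The first term of $v_n^2$ has exact order $n$, and the two middle terms have order $n^{1/2}K^{3/2}$. Hence $v_n\asymp n^{1/2}+K^{3/2}$.

**Theorem 1** *Under* (F), (R), (K), (P) *and* (L),
$$\frac{T-\mu_n-\lambda_n}{v_n}\Rightarrow N(0,1).$$
*If also $K^3/n\to0$, then*
$$T=A\sum_{t\in\mathcal T}|\hat r(X_{t-1})-r_{\hat\vartheta}(X_{t-1})|+BK^2+o_p(n^{1/2}).\tag{1.1}$$

A small centered deviation $\delta$ changes the residual distribution only by an amount of order $\|\delta\|_g^2$, so one might expect the test to be weak. Relation (1.1) explains why it is not. The difference $\hat{\mathbb F}-\hat{\mathbb F}_0$ contains a rapidly oscillating term, like the remainder studied by Kiefer [14]. The variance of this term is proportional to the $L_1$ distance between the fits, and the Cramér–von Mises integral estimates this variance very accurately.

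The function $b$ is the drift found by Portnoy [22] and Mammen [16] for residuals in linear models with many parameters. It enters the first-order theory when $K$ reaches $n^{1/2}$. For the test it takes over already at $n^{1/3}$.

The main difficulty is that $\hat r$ depends on the innovations to which it is applied. We condition on $\hat r$ and expand the conditional law of each innovation. The trimming makes this possible. An observation outside $I$ enters the fit as a response but not as a covariate, so such observations supply $\hat r$ with a smooth noise component. We extract it with the splitting technique of Nummelin [20]. The martingale treatment of the resulting quadratic form goes back to Hall [9]. For normal limits of $L_1$ norms of density estimators, see [7].

Section 2 gives critical values and consequences for the power. Theorem 1 is proved in Sect. 3, using three lemmas whose proofs are in Sect. 4. Section 5 contains the proofs for Sect. 2. We do not treat kernel-weighted smoothers or the Kolmogorov–Smirnov statistic, and (F) is stronger than the condition on $f$ in [18].

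## 2 Applications

*Critical values.* Let $\hat\sigma^2$ be the variance of $\hat{\mathbb F}$. Let $\hat f$ be the kernel density estimator based on $\hat{\mathbb F}$, with bandwidth $n^{-1/8}$ and a smooth, symmetric, compactly supported density as kernel. Substitute $\hat\sigma$ and $\hat f$ in the constants above. Replace $\zeta$ by the piecewise polynomial fit to artificial independent $N(0,\hat\sigma^2)$ responses at the points $X_{t-1}$, $t\in\mathcal T$. Replace each integration $n\int_I\cdot\,g$ by summation over these points, and take moments given the data. This defines $\hat\mu_n$ and $\hat v_n$. With $\Phi$ the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, reject if
$$T>\hat\mu_n+z_\alpha\hat v_n.\tag{2.1}$$

**Corollary 1** *Under the conditions of Theorem 1, the probability of* (2.1) *is $\Phi(\lambda_n/v_n-z_\alpha)+o(1)$. In particular it tends to $\alpha$ if $\delta=0$.*

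*The two regimes.* Keep these conditions and let $\|\delta\|_g$ have exact order $\tau$. If $K^3/n\to0$, the first term of $\lambda_n$ dominates. The power then stays above the level for every $f$ satisfying (F). If $K^3/n\to\infty$, then
$$\frac{\lambda_n}{v_n}=\frac{\chi}{(8B^2+4\sigma^2B_1)^{1/2}}\,\frac{\|\delta\|_g^2}{\tau^2}+o(1),$$
and the sign of $\chi$ decides.

For normal innovations $\chi=\frac16\int f^3>0$. For logistic innovations $\chi=(\frac13-\frac{\pi^2}{42})\int f^3>0$. For the equal mixture of $N(-a,1)$ and $N(a,1)$, the two integrals in $\chi$ have positive limits as $a\to\infty$, while $\sigma^2=1+a^2$. So $\chi<0$ for large $a$. In the second regime the test then rejects these alternatives less often than it rejects the hypothesis.

In all regimes, deviations with $\|\delta\|_I=O(n^{-1/2})$ have limiting power $\alpha$.

*Testing linearity.* Tests that compare two fitted curves directly are studied in [11,12]. For $s$-smooth alternatives the optimal separation rate in white noise and in regression is $n^{-2s/(4s+1)}$; see [8,13]. The statistic $T$ uses only the two unordered sets of residuals, but it can attain this rate.

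Let the hypothesis be that $r$ is linear on $I$, and let $r_{\hat\vartheta}$ be the least squares line over $\mathcal T$. Fix the constants in (R) and a ball about zero in the Hölder space $C^s(I)$. Let $\mathcal R(x)$ consist of the functions $r$ satisfying (R) whose restriction to $I$ lies in this ball and has $L_1(I)$ distance at least $x$ from every line.

**Theorem 2** *Assume* (F). *Suppose that $s\ge8/5$, or that $s>3/4$ and $\chi>0$. Take $k\ge s$ and $K\asymp n^{2/(4s+1)}$. Then the test* (2.1) *has asymptotic level $\alpha$, and its power tends to one uniformly over $\mathcal R(C_nn^{-2s/(4s+1)})$ whenever $C_n\to\infty$. If $C_n\to0$, every test of asymptotic level $\alpha$ has minimal power at most $\alpha+o(1)$ over this set.*

For the smoothness $s=2$ considered in [18], the rate is $n^{-4/9}$, and no condition on $\chi$ is needed.

## 3 Proof of Theorem 1

A sequence is *negligible* if it is $O(n^{-j})$ for every $j$. We write $Y\prec a$, or $Y=O_\prec(a)$, if $P(|Y|>n^\kappa a)$ is negligible for every $\kappa>0$, uniformly in any indices present. Such bounds survive maxima over polynomially many indices. By (F), $\varepsilon_t\prec1$, and $f,f',f'',f'''$ decay faster than any power. The inner product and norm of $L_2(F)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Functions on $I$ are extended by zero, and a subscript $t$ on such a function means evaluation at $X_{t-1}$.

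We use Freedman's inequality [6]. For a martingale with increments bounded by $c$, the probability that its modulus reaches $x$ while its predictable variation is at most $v$ is at most $2\exp(-x^2/(2cx+2v))$.

For later use, we replace (L) until Step 6 by the weaker conditions $\|u\|_I=O(\tau)$ and $\|\delta\|_I=O(1)$. Put
$$\rho=(K/n)^{1/2},\qquad \omega=\max(\rho,\|\delta\|_g),\qquad m=\lceil Kn^{(1-2\gamma)/12}\rceil,\qquad n_1=n-m,$$
and $\rho_t=(K/(n-t))^{1/2}$ for $t\le n_1$. Then $\tau\le\rho\le\rho_t$, and $\max_t\rho_t$ is bounded by a negative power of $n$.

**Lemma 1** *Let $w_j=w(X_{j-1},X_j,X_{j+1},U_j)$, where $|w|\le c$ and the $U_j$ are independent uniform variables, independent of the process. Both $w$ and $c$ may depend on $n$. The sum of $w_j-Ew_j$ over $n'\le n$ consecutive indices is $O_\prec((n'Ew_1^2)^{1/2}+c)$.*

Put $\Gamma=n^{-1}\sum_t\varphi_t\varphi_t^\top$ and $V_t=n^{-1/2}\sum_{j=1}^t\varphi_j\varepsilon_j$. On $I$,
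$$D:=\hat r-r=n^{-1/2}\varphi^\top\beta-u,\qquad \beta=\Gamma^{-1}\Big(V_n+n^{-1/2}\sum_t\varphi_tu_t\Big).$$
The matrix $\Gamma$ is block diagonal, $E\Gamma=\mathrm{Id}$ and $E\varphi_tu_t=0$. Lemma 1, with the innovations truncated at $n^\kappa$, shows that $|V_n|_\infty\prec1$ and that the entries of $\Gamma-\mathrm{Id}$ and $n^{-1/2}\sum\varphi_tu_t$ are $O_\prec(\rho)$. Hence
$$|\beta-V_n|_\infty\prec\rho,\qquad \|D\|_I\prec\rho.\tag{3.1}$$

**Lemma 2** *The vector $Z$ can be chosen conditionally independent of the process given $\beta$, and such that $|\beta-\sigma Z|_1=O_p(n^\kappa K\rho)$ for every $\kappa>0$.*

Let $\mathcal G_t$ be generated by $\beta$, $Z$ and the $X_j$ with $j\le t$. Then $D_t$ is predictable. Write $E_{t-1}$ for conditional expectation given $\mathcal G_{t-1}$.

**Lemma 3** *Let $\kappa>0$ be small. For $t\le n_1$ the conditional law of $\varepsilon_t$ given $\mathcal G_{t-1}$ has the form*
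$$(1+a_ty+e_t(y))f(y)\,dy+\nu_t(dy),$$
*where $a_t\prec\rho_t$, $|e_t|\le n^\kappa\rho_t^2$, and $E\int(1+y^2)\,d|\nu_t|$ is negligible, uniformly in $t$.*

The measures $\nu_t$ contribute negligibly to all sums below, and we omit them.

*Step 1: Martingale bounds.* For admissible $z$ with $|z|\le\log n$, put $D^z=r_{\vartheta_n+z/\sqrt n}-r$ on $I$ and $\Delta^z=D-D^z$. Thus $D^0=-\delta$. Define
$$\xi^z_t(y)=\mathbf 1[\varepsilon_t\le y+D_t]-\mathbf 1[\varepsilon_t\le y+D^z_t],\qquad \eta_t^z=\xi_t^z-E_{t-1}\xi_t^z,$$
$$M_t^z=\sum_{j=1}^t\eta_j^z,\qquad Q^z=\sum_{t\le n_1}E_{t-1}\xi_t^z .$$
We work on the event that $\hat z=n^{1/2}(\hat\vartheta-\vartheta_n)$ has norm at most $\log n$. Write $\Delta$, $M$ and $Q$ for $\Delta^z$, $M^z_{n_1}$ and $Q^z$ evaluated at $z=\hat z$. Then
$$S:=N(\hat{\mathbb F}-\hat{\mathbb F}_0)=\sum_{t\le n}\xi_t^{\hat z},\qquad S_1:=\sum_{t\le n_1}\xi_t^{\hat z}=M+Q .$$
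Both sets of residuals sum to zero, so $\sum_{t\le n}\Delta_t=0$.

The following bounds hold uniformly in $y$, $y'$, $z$ and the time index. We prove them on a grid with polynomially many points. They extend to all arguments by Lipschitz continuity, or by monotonicity in the case of indicators.

We have $\sum\rho_t\le2n\rho$ and $\sum\rho_t^2\prec K$. Outside an event of negligible probability, $|\xi_t^z(y)|\le\mathbf 1[|\varepsilon_t-y|\le|\delta_t|+n^\kappa\rho]$. Lemma 1 therefore gives
$$\sum_{t\le n}\big(D_t^2+(D_t^z)^2\big)\prec n\omega^2,\qquad \sum_{t>n_1}\big(|\Delta_t^z|+|\xi_t^z(y)|\big)\prec m\omega+1.\tag{3.2}$$
The conditional densities in Lemma 3 are bounded. Freedman's inequality yields, for $t\le n_1$,
$$M_t^z(y)\prec(n\omega)^{1/2},\quad M_t^z(y)-M_t^z(y')\prec(n|y-y'|)^{1/2}+1,\quad M_t^z(y)-M_t^0(y)\prec n^{1/4}.\tag{3.3}$$
Since $\int|\eta_j^z|\,dy\le2|\Delta_j^z|$, it also yields, for predictable functions $h_j$ with $\sup|h_j|\prec c$,
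$$\sum_{j\le t}\int h_j\eta_j^z\,dy\prec c\,n^{1/2}\omega.\tag{3.4}$$
For a fixed bounded function $w$ and predictable weights with $\sum c_j^2\prec c^2$,
$$\sum_{j\le t}c_j\big(w(\varepsilon_j)-Ew(\varepsilon_1)\big)\prec cK^{1/2}.\tag{3.5}$$
Indeed, the martingale part is $O_\prec(c)$, and the $j$th conditional mean is $|c_j|O_\prec(\rho_j)$.

By (3.2), $\sum_{t\le n_1}\Delta_t\prec m\omega+1\prec n\rho\omega$. Lemma 3 and a Taylor expansion of $F(y+D_t)$ now give
$$Q(y)=-\sum_{t\le n_1}\big(F(y+D_t^{\hat z})-F(y)-D_t^{\hat z}f(y)\big)+Q_1(y),\tag{3.6}$$
where $Q_1(y)\prec n\rho\omega$ and $Q_1(y)-Q_1(y')\prec n\rho\omega|y-y'|+1$. With $Y=(n\omega)^{1/2}+n\omega^2$ we conclude that
$$S_1(y)\prec Y,\qquad S_1(y)-S_1(y')\prec(n|y-y'|)^{1/2}+1+n\omega^2|y-y'| .$$

*Step 2: The integrator.* We show that
$$T=\|S_1\|^2+O_\prec\big(Y(1+n^{1/2}\omega^2+m\omega)+\rho Y^2\big).\tag{3.7}$$
By (3.2), replacing $S$ by $S_1$ in $T=\int S^2d\hat{\mathbb F}$ costs $O_\prec(Y(m\omega+1))$. Let
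$$W(y)=\sum_{t\in\mathcal T,\,t\le n_1}\big(\mathbf 1[\varepsilon_t\le y+D_t]-E_{t-1}\mathbf 1[\varepsilon_t\le y+D_t]\big).$$
By Lemma 3, $\hat{\mathbb F}-F-W/N$ has total variation $O_\prec(\rho)$. This accounts for the term $\rho Y^2$.

It remains to bound $\int S_1^2\,dW$, which we do by the telescoping argument of Young [24]. The increments of $W$ obey the second bound in (3.3). Outside an event of negligible probability, $S_1$ vanishes off $(-n^\kappa,n^\kappa)$. Form left Riemann–Stieltjes sums over the dyadic partitions of this interval. The coarsest sum is zero. Halving a mesh $h\ge1/n$ changes the sum by
$$O_\prec\Big(n^\kappa h^{-1}\,Y\big((nh)^{1/2}+n\omega^2h\big)(nh)^{1/2}\Big).$$
At a mesh of order $1/n$ the sum is within $O_\prec(nY)$ of the integral, since $W$ has total variation at most $2n$. There are $O(\log n)$ levels and $\kappa$ is arbitrary. Thus $\int S_1^2dW\prec nY(1+n^{1/2}\omega^2)$, which proves (3.7).

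*Step 3: Separating smooth and oscillating parts.* From now on assume that
$$\omega\le n^{\kappa_1}\max(\rho,n^{-1/3}),\qquad \|\delta\|_I=O(\omega^{3/5}),\tag{3.8}$$
where $\kappa_1>0$ is sufficiently small, depending on $\gamma$. This holds under (L). Let $\Pi$ be the projection in $L_2(F)$ onto the span $\mathcal H$ of $f$, $yf$ and $f'$. Put $U^z=2\sum_{t\le n_1}\langle M_{t-1}^z,\eta_t^z\rangle$. We claim that
$$T=A\sum_{t\le n}|\Delta_t|+\|\Pi S\|^2+U^0+o_p(v_n),\qquad U^0=O_p(n\omega^{3/2}).\tag{3.9}$$

By Lemma 3, $E_{t-1}\xi_t^z(y)$ equals
$$\Delta_t^zf(y)+a_t\Delta_t^z\,yf(y)+\tfrac12\big(D_t^2-(D_t^z)^2\big)f'(y)$$
up to an error $(D_t^2+(D^z_t)^2+\rho_t^2)\,O_\prec(\omega^{3/5})$. So $\|Q-\Pi Q\|\prec n\omega^{13/5}$. Also $\|\Pi M\|^2\prec n\omega^2$ by (3.4). Therefore
$$\|S_1\|^2=\|\Pi S_1\|^2+\|M\|^2+O_\prec\big(n\omega^2+n^{3/2}\omega^{31/10}+n^2\omega^{26/5}\big).$$
Replacing $\Pi S_1$ by $\Pi S$ costs $O_\prec(Y(m\omega+1))$.

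Next, $\|M^z_{n_1}\|^2=\sum_{t\le n_1}\|\eta_t^z\|^2+U^z$. We have $\|\xi_t^z\|^2=|F(\varepsilon_t-D_t)-F(\varepsilon_t-D_t^z)|$ and $E_{t-1}|\xi_t^z(y)|\le C|\Delta_t^z|$. Hence
$$\|\eta_t^z\|^2=|\Delta_t^z|f(\varepsilon_t)+O\big(D_t^2+(D_t^z)^2\big).$$
By (3.2) and (3.5), these terms add up to $A\sum_{t\le n}|\Delta_t^z|+O_\prec(n\omega^2)$. Furthermore,
$$U^z-U^0=2\sum\langle M_{t-1}^z-M_{t-1}^0,\eta_t^z\rangle+2\sum\langle M_{t-1}^0,\eta_t^z-\eta_t^0\rangle\prec n^{3/4}\omega+(n\omega)^{1/2}.$$
The first sum is bounded by (3.3) and (3.4). The second is bounded in the same way, using $\int|\eta_t^z-\eta_t^0|\,dy\prec n^{-1/2}$.

At $\omega=\max(\rho,n^{-1/3})$ we have $v_n\asymp n^{1/2}+n^{3/2}\omega^3$. Each error bound above, including that in (3.7), is then at most a constant times
$$v_n\Big(\frac mK\big(\omega^{1/2}+n^{1/2}\omega^2\big)+\omega^{1/10}+n^{-1/12}\Big).$$
The factor of $v_n$ is bounded by a negative power of $n$. The error bounds increase polynomially in $\omega$, so the first part of (3.9) follows for small $\kappa_1$.

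For the second part, the Cauchy–Schwarz inequality gives $E_{t-1}\langle M_{t-1}^0,\xi_t^0\rangle^2\le C(\Delta_t^0)^2\|M_{t-1}^0\|^2$. From (3.1) and $E|V_n|^2=\sigma^2K$ we get $\sum(\Delta_t^0)^2=O_p(n\omega^2)$. By (3.4),
$$\max_t\|M_t^0\|^2\le C\sum|\Delta_t^0|+O_\prec(n\omega^{3/2})=O_p(n\omega).$$
Thus $U^0$ has predictable variation $O_p(n^2\omega^3)$, as required.

*Step 4: The smooth part.* For $h\in\mathcal H$ let $H$ be a primitive of $hf$. Its first three derivatives are bounded, and $EH''(\varepsilon_1)=-\langle h,f'\rangle$. Write
$$H'(y)=EH'(\varepsilon_1)+\sigma^{-2}\langle h,yf\rangle\,y+\psi_h(y).$$
Then $\psi_h$ is orthogonal to $1$ and $y$ in $L_2(F)$, and $\|\psi_b\|^2=B_1$. Since $\langle S,h\rangle=\sum(H(\varepsilon_t-D_t^{\hat z})-H(\varepsilon_t-D_t))$ and $\sum\Delta_t=0$,
$$\langle S,h\rangle=\sum\Delta_t\big(H'(\varepsilon_t)-EH'(\varepsilon_1)\big)+\frac12\sum\big((D_t^{\hat z})^2-D_t^2\big)H''(\varepsilon_t)+O\Big(\sum\big(|D_t|^3+|D_t^{\hat z}|^3\big)\Big).$$
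By Lemma 1, applied uniformly in $z$, and since $\|\delta\|_I\to0$, the terms containing $D^{\hat z}$ contribute
$$-\tfrac12n\|\delta\|_g^2\langle h,f'\rangle+o_p(K^{1/2}+n\|\delta\|_g^2).$$

For the other terms note that $n\rho^3=K\rho$ and $m\rho$ are smaller than $K^{1/2}$ by a power of $n$. By (3.1) and the bounds preceding it,
$$\sum D_t\varepsilon_t=|\beta|^2+o_p(K^{1/2}),\qquad \sum D_t^2=|\beta|^2+O(n\|u\|_I^2)+o_p(K^{1/2}).$$
Lemma 2 gives $|\beta|^2=\sigma^2|Z|^2+o_p(K^{1/2})$. By (3.5), replacing $H''(\varepsilon_t)$ by its mean in $\sum D_t^2H''(\varepsilon_t)$ costs $O_\prec(K\rho)$.

Finally, orthogonality and Lemma 3 give $E_{t-1}\psi_h(\varepsilon_t)\prec\rho_t^2$. So $\sum D_t\psi_h(\varepsilon_t)$ is within $O_\prec(m\rho)$ of the martingale
$$N_h=\sum_{t\le n_1}D_t\big(\psi_h(\varepsilon_t)-E_{t-1}\psi_h(\varepsilon_t)\big),$$
whose predictable variation is $\sigma^2K\|\psi_h\|^2+o_p(K)$. Altogether,
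$$\langle S,h\rangle=|Z|^2\langle b,h\rangle-\tfrac12n\|\delta\|_g^2\langle f',h\rangle+N_h+O(n\|u\|_I^2)+o_p(K^{1/2}+n\|\delta\|_g^2).\tag{3.10}$$
Integration by parts gives $\langle f',b\rangle=-\chi$. We shall combine (3.10) with the identity
$$\|\Pi S\|^2=BK^2+2K\big(\langle S,b\rangle-BK\big)+\|\Pi S-Kb\|^2.\tag{3.11}$$

*Step 5: The $L_1$ distance.* Put $L(d)=n\int_I|\zeta+d|g$ and $d_z=-u-D^z$. Apply Lemma 1 to $|\Delta^z|-|D^z|$ on each cell, uniformly in $z$ and in the $k+1$ coefficients of that cell. This function is $O_\prec(\rho)$, so each cell contributes an error $O_\prec(1)$. Apply Lemma 1 also to $|D^z|$, and then use Lemma 2 and $\int|\varphi_i|g=O(K^{-1/2})$ for each coordinate $\varphi_i$. We obtain
$$\sum|\Delta_t|=n\int_I|\Delta|g+O_\prec(n\omega^2)=L(d_{\hat z})+o_p(n^{1/2}).\tag{3.12}$$
For nonrandom $d$, the variable $L(d)$ is a sum of independent contributions from the cells. This gives
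$$\operatorname{Var}L(d)\le Cn,\qquad \operatorname{Var}(L(d)-L)\le Cn^2\|d\|_I^2/K.\tag{3.13}$$
Also $|L(d_z)-L(d_{z'})|\le Cn^{1/2}|z-z'|$. For a standard normal $Z_1$, the function $E|Z_1+x|-E|Z_1|$ is convex, is of exact order $\min(x^2,|x|)$, and equals $x^2/\sqrt{2\pi}+O(x^4)$ near zero.

*Step 6: The limit law.* Now assume (L), so that $\omega=\rho$ for large $n$. For fixed $z$ we have $\|d_z-\delta\|_I=o(\tau)$, and $\tau=o(\rho)$. By Step 5, $A(L(d_z)-L)$ equals the first term of $\lambda_n$ up to $o_p(n^{1/2})$. The Lipschitz bound makes this uniform on bounded sets of $z$, so it holds at $\hat z$. By (3.10), the last term in (3.11) is $O_p(K)$. Hence (3.9)–(3.12) give
$$T-\mu_n-\lambda_n=\big[A(L-EL)+2BK(|Z|^2-K)\big]+\big[2KN_b+U^0\big]+o_p(v_n).\tag{3.14}$$
They also give (1.1), because $\|\Pi S\|^2=BK^2+O_p(K^{3/2})$ and $U^0=O_p(n^{1/4}K^{3/4})$.

The first bracket in (3.14) is $\mathcal G_0$-measurable. It is a sum over the cells of independent variables with fourth moments $O(v_n^4/K^2)$, so it is asymptotically normal. Since $L$ is homogeneous of degree one in $Z$, Gaussian integration by parts gives $\operatorname{Cov}(L,|Z|^2)=EL$. The variance of the bracket is therefore $A^2\operatorname{Var}L+4ABK\,EL+8B^2K^3$.

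The second bracket is a martingale. The conditional fourth moments of its increments add up to $O_\prec(K^6/n+K^3)=o_p(v_n^4)$. The predictable variation of $2KN_b$ is $4\sigma^2B_1K^3+o_p(K^3)$. By Lemma 3, the conditional covariance of $\psi_b(\varepsilon_t)$ and $\xi^0_t(y)$ is $\Delta_t^0\psi_b(y)f(y)+O_\prec(\rho\rho_t)$. With (3.3) and (3.4), the predictable covariation of $2KN_b$ and $U^0$ is thus $O_\prec(K^{5/2})=o_p(v_n^2)$.

To find the predictable variation of $U^0$, define
$$G_th(x)=\int_{x-D_t}^{x-D_t^0}h(y)f(y)\,dy,$$
so that $\langle h,\xi_t^0\rangle=G_th(\varepsilon_t)$. The conditional mean of $G_tM_{t-1}^0(\varepsilon_t)$ is $\Delta_t^0\langle M_{t-1}^0,f\rangle+O_\prec(\rho\rho_t(n\rho)^{1/2})$. The squares of these means add up to $O_\prec(n^2\rho^4)$. Replacing the conditional law of $\varepsilon_t$ by $F$ in the second moments causes a total error of the same order. So the predictable variation is $4\sum_t\|G_tM_{t-1}^0\|^2+O_\prec(n^2\rho^4)$. Now
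$$\|G_tM_{t-1}^0\|^2=\sum_{j<t}\|G_t\eta_j^0\|^2+2\sum_{j<t}\langle G_tM_{j-1}^0,G_t\eta_j^0\rangle .$$

Treat the two shifts in $G_t$ as nonrandom parameters of size $O_\prec(\rho)$. The bounds that follow are uniform in these parameters, again by a grid. The second sum has the form (3.4) with $c=\rho^2(n\rho)^{1/2}$, and is $O_\prec(n\rho^{7/2})$. The squared overlap of two intervals of lengths $x$ and $y$, integrated over their relative position, is $q(x,y)$. Hence
$$\|G_t\eta_j^0\|^2=f^3(\varepsilon_j)\,q(|\Delta_j^0|,|\Delta_t^0|)+O_\prec(\rho^4).$$
By (3.5) we may replace $f^3(\varepsilon_j)$ by $\int f^4$. The predictable variation of $U^0$ is therefore
$$2\int f^4\ \sum_{j,t\le n}q(|\Delta_j^0|,|\Delta_t^0|)+O_\prec(n^2\rho^{7/2}).$$

Applying Lemma 1 cell by cell to each index turns the double sum into the corresponding double integral, with error $O_\prec(n^2\rho^4)$. On $[0,x]^2$ the function $q$ has Lipschitz constant $O(x^2)$. So Lemma 2 and $\tau=\rho K^{-1/4}$ allow us to replace $\Delta^0$ by $\zeta$, with error $o_p(n^2\rho^3)$. This gives $\Lambda$. By independence of the cells, $\Lambda$ has standard deviation $O(n^2\rho^3K^{-1/2})$. As $n^2\rho^3=O(v_n^2)$, the predictable variation of $U^0$ is $2E\Lambda\int f^4+o_p(v_n^2)$.

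Pass to a subsequence along which each term of $v_n^2$, divided by $v_n^2$, converges. The second bracket in (3.14), divided by $v_n$, satisfies the conditional Lindeberg condition, and its predictable variation converges in probability to a constant. It is therefore asymptotically normal [10, Corollary 3.1]. Both properties persist after conditioning on events in $\mathcal G_0$ whose probabilities stay away from zero. So the two brackets are asymptotically independent. Their limiting variances add up to one, and Theorem 1 follows. □

## 4 Technical details

By (F) and (R), the chain satisfies a geometric drift condition for $1+|x|$ and a one-step minorization on each compact set, with constants not depending on $r$. Its $j$-step law from $x$ is therefore within $C(1+|x|)\theta^j$ of the stationary law in total variation, with $C$ and $\theta<1$ not depending on $r$; see [17]. The mean $E|X_0|$ is uniformly bounded. Since $g(y)=Ef(y-r(X_0))$, the density $g$ is uniformly bounded, and uniformly bounded away from zero on $I$.

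Put $\ell=2\lceil\log^2n\rceil$. It follows that a past and a future of the process separated by $\ell/2$ steps can be replaced by independent copies, with a negligible change of their joint law in total variation. We call this *decoupling*.

*Proof of Lemma 1* Split the indices into residue classes modulo $\ell$. By repeated decoupling, as in [2], the summands of each class may be taken independent. Apply Bernstein's inequality to each class. □

*Proof of Lemma 2* We use Lindeberg's method with smoothing by the remaining variance, as in [3]. Let $\Psi$ be a function on $\mathbb R^K$ with Lipschitz constant one for $|\cdot|_1$. Put
$$s_t^2=\sigma^2(n-t+K)/n,\qquad \Psi_t(x)=E\Psi(x+s_tZ).$$
The partial derivatives of $\Psi_t$ of order $j=1,\dots,4$ are bounded by $Cs_t^{1-j}$. We have
$$E\Psi(V_n)-E\Psi(\sigma Z)=\sum_{t=1}^nE\big(\Psi_t(V_t)-\Psi_{t-1}(V_{t-1})\big)+O(K\rho).$$
The heat equation gives
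$$\Psi_{t-1}=\Psi_t+\frac{\sigma^2}{2n}\operatorname{tr}\Psi_t''+O(\rho^4s_t^{-3}),$$
and this error is $O(\rho^3s_t^{-2})$. Since $|\varphi|_1\le CK^{1/2}$, Taylor's formula gives
$$E\Psi_t(V_t)=E\Psi_t(V_{t-1})+\frac{\sigma^2}{2n}E\varphi_t^\top\Psi_t''(V_{t-1})\varphi_t+O(\rho^3s_t^{-2}).$$
In both second-order terms replace $V_{t-1}$ by $V_{(t-\ell)\vee0}$. This costs $O(\ell\rho^3s_t^{-2})$. After decoupling, the two terms cancel because $E\varphi_t\varphi_t^\top=\mathrm{Id}$. Summing over $t$ yields
$$|E\Psi(V_n)-E\Psi(\sigma Z)|\le CK\rho\log^3n .$$
By Kantorovich–Rubinstein duality there is a coupling in which $E|V_n-\sigma Z|_1$ obeys the same bound. By (3.1), $|\beta-V_n|_1\prec K\rho$. Finally, redraw $Z$ from its conditional law given $\beta$. □

*Proof of Lemma 3* By conditional independence we may ignore $Z$. Fix $t\le n_1$.

We first exhibit a normal component of $\beta$. Let $I'$ be a closed interval of length two, disjoint from $I$, with midpoint $x_*$. Let $w$ be the $N(x_*,\log^{-2}n)$ density conditioned on $I'$. Using independent uniform variables, mark the times $j=t+\ell+2,\dots,n$ with probabilities
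$$p_j=\frac{c_0}{\log n}\,\frac{\mathbf 1[X_{j-1}\in I]\,w(X_j)\,\mathbf 1[X_{j+1}\in I]}{f(\varepsilon_j)f(\varepsilon_{j+1})}.$$
These are at most one if $c_0>0$ is small. Given the process up to time $j-1$, the probability of a mark at $j$ is $c_0|I|/\log n$ if $X_{j-1}\in I$.

Consider the joint density of path and marks. At a marked time $j$, the factor $p_j$ cancels the two transition densities that contain $X_j$. Moreover $p_{j-1}=p_{j+1}=0$ for every value of $X_j$ in $I'$. Given the marks and the unmarked values, the marked values are thus independent with density $w$.

Redraw the marked values from $w$. The new path has the same law as the old one and agrees with it up to time $t$. It also has the same vectors $\varphi_j$, because $\varphi$ vanishes on $I'$. We may therefore keep the old path and replace $\beta$ by the coefficient vector of the new path. This is
$$\beta=\Gamma^{-1}(R+\Xi).$$
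Here $R$ is $n^{-1/2}\sum\varphi_j(X_j-\bar r(X_{j-1}))$ with the marked responses replaced by $x_*$, and $\Xi$ collects the redrawn deviations from $x_*$. Removing the truncation of $w$ changes all laws negligibly. Then, given path and marks, $\Xi$ is centered normal with block diagonal covariance
$$\Sigma=\frac1{n\log^2n}\sum_{j\text{ marked}}\varphi_j\varphi_j^\top .$$
Since $n-t\ge m$, Lemma 1 shows that the eigenvalues of $\Sigma$ have exact order $(n-t)/(n\log^3n)$, outside an event of negligible probability. Matrices inverted in this proof are singular only on such events, where we read their inverses as zero.

Next we remove the times near $t$ from the fit. Let $\mathcal W=\{t,\dots,t+\ell+1\}$. Define $\Gamma^\circ$ and $R^\circ$ by omitting the terms with $j\in\mathcal W$. Let $P^\circ$ be the law under which path and marks are as before, but $\beta=(\Gamma^\circ)^{-1}(R^\circ+\Xi)$. Under either law put
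$$\Xi^\circ=\Gamma^\circ\beta-R^\circ,\qquad x=n^{-1/2}\sum_{j\in\mathcal W}\varphi_j(\varepsilon_j-D_j),\qquad a=n^{-1/2}\varphi^\top\Sigma^{-1}\Xi^\circ ,$$
where $D=n^{-1/2}\varphi^\top\beta-u$ as before. Then $\Gamma\beta-R=\Xi^\circ-x$. Under both laws,
$$|\beta|_\infty\prec1,\qquad |x|\prec\rho,\qquad |\Xi^\circ|_\infty\prec((n-t)/n)^{1/2},\qquad \|a\|_I\prec\rho_t.$$
Where the matrices are invertible, the two normal densities give
$$\frac{dP}{dP^\circ}=\frac{\det\Gamma}{\det\Gamma^\circ}\exp\Big(x^\top\Sigma^{-1}\Xi^\circ-\frac12x^\top\Sigma^{-1}x\Big)=1+\sum_{j\in\mathcal W}a(X_{j-1})\varepsilon_j+O_\prec(\rho_t^2).\tag{4.1}$$
We used that $\Gamma-\Gamma^\circ$ is nonnegative with trace $O_\prec(\rho^2)$. Redefine $a$ as zero if $\|a\|_I>1$, which preserves (4.1).

Let $h(y)$ be a measurable function of $y$, $\beta$ and $(X_j)_{j<t}$ with $|h|\le1$. Put $\bar h=h-\int hf$. Multiply (4.1) by $\bar h(\varepsilon_t)$ and take expectations under $P^\circ$. Under this law, $h$ and $a$ depend only on $(X_j)_{j<t}$, on $(X_j)_{j>t+\ell}$, and on independent auxiliary variables.

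Decouple the times up to $t+\ell/2$ from those after $t+\ell$. The constant term and the terms with $t<j\le t+\ell/2$ then have expectation zero. The term $j=t$ gives $E^\circ[a(X_{t-1})\int yh(y)f(y)\,dy]$. For $j>t+\ell/2$, decouple instead the times up to $t$ from those starting at $t+\ell/2$. These terms vanish because $\int\bar hf=0$. The decoupling errors are negligible since the integrands have bounded second moments. The remainder in (4.1) contributes at most $n^\kappa\rho_t^2E^\circ\int|h|f$, up to a negligible term.

To return to $P$, use that $dP/dP^\circ=1+O_\prec(\rho_t)$ and that $\int|yh|f\le n^\kappa\int|h|f$ up to a negligible term. Set $a_t=E_{t-1}a(X_{t-1})$. Then $a_t\prec\rho_t$ by Jensen's and Markov's inequalities for high moments. Let $\nu$ be the conditional law of $\varepsilon_t$ minus $(1+a_ty)f(y)\,dy$. We have shown, for every $\kappa>0$ and uniformly in $h$, that
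$$E\int h\,d\nu\le n^\kappa\rho_t^2\,E\int|h|f+\text{a negligible term}.$$

Let $e_t$ be the $F$-density of the absolutely continuous part of $\nu$, clipped at $\pm n^\kappa\rho_t^2$. Let $\nu_t$ be the rest of $\nu$. Take for $h$ the sign of $\nu_t$, with $h=0$ $F$-almost everywhere on the set where no clipping occurs. The last inequality shows that $E|\nu_t|(\mathbb R)$ is negligible. The weight $1+y^2$ is included by the Cauchy–Schwarz inequality. □

## 5 Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1* We show, using only (F), (R), (K) and $\|u\|_I=O(\tau)$, that
$$\hat\mu_n-\mu_n=o_p(v_n),\qquad \hat v_n/v_n=1+o_p(1).\tag{5.1}$$
Apply Step 1 to the family $r+\vartheta$, $\vartheta\in\mathbb R$, with $\hat\vartheta$ the mean of the innovations over $\mathcal T$. Then $\delta=0$ and $S\prec n^{1/2}$. For this family $\hat{\mathbb F}_0$ is the empirical distribution function of the centered innovations over $\mathcal T$, to which Lemma 1 applies. So $\sup|\hat{\mathbb F}-F|=O_p(n^{\kappa-1/2})$ for each $\kappa>0$. The bounds on $\sum D_t\varepsilon_t$ and $\sum D_t^2$ in Step 4 give the same rate for $\hat\sigma$.

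It follows that $\hat f$ and $\hat f'$ have uniform error $O_p(n^{\kappa-1/4})$. The residuals are $O_\prec(1)$ and $f$ decays rapidly, so all the integrals involving $f$ are estimated at this rate.

By Lemma 1 and the bound on $\Gamma-\mathrm{Id}$, the empirical version of each cell's contribution to $L/\sigma$ has relative error $O_\prec(\rho)$, uniformly in the normal coefficients. The same relative error results for the mean and variance of $L/\sigma$. Likewise the mean of $\Lambda/\sigma^3$ is estimated with error $O_\prec(n^2\rho^4)$. Since $\mu_n=O(K^{1/2}v_n)$ and $\gamma<1/2$, we obtain (5.1). Theorem 1 completes the proof. □

*Proof of Theorem 2* Here $\gamma=2/(4s+1)<1/2$ and $\tau\asymp K^{-s}\asymp n^{-2s/(4s+1)}$. Let $r_{\vartheta_n}$ be the $L_2(g)$ projection of $r$ onto the lines on $I$. Then (P) holds by geometric mixing. Under the hypothesis $\delta=u=0$, so Corollary 1 gives the level.

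For the power, take any sequence of alternatives with $C_n\to\infty$. Then $\|u\|_I=O(\tau)$ and $\int_I|\delta|g/\tau\to\infty$. The interpolation inequality for Hölder balls gives
$$\|\delta\|_I\le C\|\delta\|_g^{2s/(2s+1)},\tag{5.2}$$
where the exponent exceeds $3/5$. By (5.1) it suffices to show that $(T-\mu_n)/v_n\to\infty$ in probability. Put $\omega_*=n^{-1/3}$ if $\gamma<1/3$, and $\omega_*=n^{\kappa_1}\rho$ otherwise. Passing to subsequences, we need only consider two cases.

*Distant alternatives: $\|\delta\|_g>\omega_*$.* Then $\omega/\rho$ exceeds a positive power of $n$, and $Y=O(n\omega^2)$. By (3.6) and Taylor's formula with integral remainder,
$$Q=-\frac12h\sum_{t\le n_1}(D_t^{\hat z})^2+O_\prec(n\rho\omega),$$
where $h$ is a mixture of translates $f'(\cdot+x)$ with $|x|\le C$. No such mixture vanishes identically, so by weak compactness their norms are bounded away from zero.

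The sum equals $n\omega^2(1+o_p(1))$. By (3.4), applied uniformly in $x$, we have $\langle M,h\rangle\prec n^{1/2}\omega$. Taking the inner product of $S_1$ with $h$ shows that $\|S_1\|\ge cn\omega^2$ with probability tending to one, for some $c>0$. The error in (3.7) is $o_p(n^2\omega^4)$. Also $\mu_n+v_n=O(n\rho+K^2)=o(n^2\omega^4)$. This settles the case.

*Near alternatives: $\|\delta\|_g\le\omega_*$.* By (5.2), condition (3.8) holds. Put $d=\delta-u$ and $J=EL(d)-EL$. By Step 5,
$$\sum|\Delta_t|=EL+J+O_p(n^{1/2}),\qquad J\asymp n\int_I\min(d^2/\rho,|d|)g .$$
Since $n\tau^2/\rho=n^{1/2}$ and $n\tau=n^{1/2}K^{1/4}$, Jensen's inequality gives $J/n^{1/2}\to\infty$. Also $J_1=Kn\|\delta\|_g^2$ satisfies $J_1/K^{3/2}\to\infty$.

We have $n\omega^{3/2}=O(v_n)$ if $\gamma<1/3$ or $\omega=\rho$. Otherwise $n\omega^{3/2}\le J_1/(K\rho^{1/2})=o(J_1)$. Relations (3.9)–(3.11) now yield
$$T-\mu_n\ge AJ+(\chi+o_p(1))J_1+O_p(v_n).\tag{5.3}$$
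This suffices if $\chi>0$.

Now let $s\ge8/5$, with $\chi$ arbitrary. Then $\gamma<1/3$ and $v_n\asymp n^{1/2}$. If $\|\delta\|_g\ge\rho\log n$, then (3.10) with $h=f'$ shows that $\|\Pi S\|^2\ge BK^2$ with probability tending to one. So $T-\mu_n\ge AJ+O_p(v_n)$, which suffices. If $\|\delta\|_g<\rho\log n$, use $\rho\asymp K^{1/4-s}$ and
$$\Big(s-\frac14\Big)\frac{2s}{2s+1}>1 .$$
By (5.2), $K(\rho+\|d\|_I)\to0$. Hence $J_1=o(J)+O(K^{3/2})$, and (5.3) again suffices.

*The lower bound.* We use the random signs of Ingster [13]. Fix a smooth nonzero function with compact support in $(0,1)$ that is orthogonal to $1$ and $x$. Let $w_i$ be its copy on the $i$th cell, multiplied by $a=c_n\tau$, where $c_n\to0$ and $C_n=o(c_n)$.

For large $n$ all functions $r=\sum_i\pm w_i$ satisfy (R) and lie in the Hölder ball. By orthogonality, their $L_1$ distance from every line is at least $\int r^2/\|r\|_I\asymp a$. So they belong to the set of alternatives. Their stationary densities are within $O(a)$ of $f$ in $L_1$, and we may give $X_0$ the density $f$.

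Take $r=0$ as null model and put
$$l_i^\pm=\sum_t\log\frac{f(X_t\mp w_i(X_{t-1}))}{f(X_t)},\qquad Y_i=\frac{l_i^+-l_i^-}2 .$$
The uniform mixture over the signs has log-likelihood ratio $\sum_i\big((l_i^++l_i^-)/2+\log\cosh Y_i\big)$. Let $\iota_i=n\int w_i^2f\int f'^2/f$. Under the null model the $X_t$ are independent. A third-order expansion of $\log f$ and Burkholder's inequality give
$$E\,\frac{l_i^++l_i^-}2=-\frac{\iota_i}2+O\Big(\frac{na^3}K\Big),\qquad EY_i^2=\iota_i+O\Big(\frac{na^3}K\Big),\qquad EY_i^4=O\Big(\frac{n^2a^4}{K^2}\Big).$$
Since $\log\cosh y\ge y^2/2-y^4/12$, the Kullback–Leibler divergence of the null law from the mixture is
$$O(na^3+n^2a^4/K)=O(K^{3/4}n^{-1/2}+c_n^4)=o(1).$$
By Pinsker's inequality, the average power of any test exceeds its rejection probability at $r=0$ by at most $o(1)$. □
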